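# How Much of the Noise in Sliced Inverse Regression Can Be Removed? Exact Minimax Exponents and Constants for Normal Predictors in Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Huang (2026) showed that, for normal predictors and $p/n\to\gamma\in(0,1)$, a sufficient predictor estimated by sliced inverse regression (SIR) carries independent Gaussian noise. Its squared correlation with the true predictor tends to an explicit function $\varphi_\gamma(\rho^2)$ of the population SIR eigenvalue $\rho^2$. We determine how much of this noise any procedure can remove from the regression function. We assume normal predictors with unknown mean and covariance, a bounded response, a fixed structural dimension, a slowly growing number of slices, and SIR eigenvalues at least $\rho^2$. The target is the regression of the response on a Gaussian perturbation of the sufficient predictors with squared correlation $t$. We show that the minimax squared error, in probability and up to rotation, is $n^{-\theta+o(1)}$, and we give $\theta$ in closed form. The exponent equals one if and only if $t\le\varphi_\gamma(\rho^2)$. For the noiseless regression function, we find the exact asymptotic minimax constant over Gaussian Sobolev balls of integer order. If the mean and covariance are known, the same results hold with a strictly larger threshold, and they extend to $\gamma\ge1$.

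**Keywords**: deconvolution, dimension reduction, errors in variables, Hermite functions, minimax lower bound, proportional asymptotics.

**MSC2020 subject classifications**: Primary 62C20, secondary 62G08, 62H12.

## 1 Introduction

Let $\tilde X\sim\mathcal N_p(\mu,\Sigma)$ with $\Sigma\succ0$, and let $\tilde Y\in[-1,1]$ follow the dimension reduction model of Li (1991),
$$
\tilde Y\perp\!\!\!\perp\tilde X\mid\tilde Z,\qquad \tilde Z=B^T(\tilde X-\mu),\qquad B^T\Sigma B=I_d. \tag{1}
$$
We call the conditional law of $\tilde Y$ given $\tilde Z$ the *link*, and write $m(z)=\mathbb E(\tilde Y\mid\tilde Z=z)$. The data are $n$ iid copies of $(\tilde Y,\tilde X)$.

Zeng and Huang (2026, Theorems 7 and 8) analyzed SIR when $p/n\to\gamma$. On new data, a SIR direction with population eigenvalue $\rho^2$ gives a multiple of the true predictor plus independent Gaussian noise. The squared correlation with the true predictor, which we call the *accuracy*, tends to
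$$
\varphi_\gamma(\rho^2)=\frac{(1-\gamma)\rho^2}{(1-\gamma)\rho^2+\gamma(1-\rho^2)} .
$$
They also observed that rescaling cannot remove the noise.

A plot of the response against the estimated predictors therefore shows a blurred version of $m$. To describe it, let $\tilde\zeta\sim\mathcal N_d(0,I_d)$ be independent of $(\tilde Y,\tilde Z)$, and for $0<t\le1$ put
$$
\tilde W_t=\sqrt t\,\tilde Z+\sqrt{1-t}\,\tilde\zeta,\qquad S_tg(w)=\mathbb E\,g(\sqrt t\,w+\sqrt{1-t}\,\tilde\zeta).
$$
Then $S_tm(w)=\mathbb E(\tilde Y\mid\tilde W_t=w)$ is the regression function seen through a predictor of accuracy $t$.

One could try to sharpen the picture by using better directions, by deconvolution, or by a method that estimates no direction at all. This paper finds the best that any method can do. For each $t$, we determine how well $S_tm$ can be estimated from the full data.

### 1.1 Index models and measurement error

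Lin, Zhao and Liu (2018) proved that SIR is inconsistent when $\gamma>0$, and Lin et al. (2021) obtained minimax rates for the subspace. For fixed $p$, the link of a single-index model can be estimated at the univariate nonparametric rate (Gaïffas and Lecué, 2007).

In the proportional regime, Bellec (2025) estimated the attenuation and noise of an estimated index. The closest work to ours is Sawaya, Uematsu and Imaizumi (2024). They deconvolve such an index and, under a condition on the index errors, estimate an $s$-smooth monotone link with error $O_p\{(\log n)^{-s/2}\}$. For optimality they refer to Fan and Truong (1993), whose lower bound concerns an experiment in which only a noisy predictor is observed. In (1), the statistician sees all $p$ predictors, and the noise level depends on the method. An exact exponent or constant requires identifying the smallest noise level that can be reached.

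For an externally given measurement error, targets with a second noise level were studied by Delaigle (2007), Carroll, Delaigle and Hall (2009) and Pensky (2017). Sharp constants in supersmooth density deconvolution are due to Efromovich (1997) and Butucea and Tsybakov (2008). We have not found the exponent or the constant below in that literature.

### 1.2 Asymptotic regime

Partition $[-1,1]$ into $H$ slices of equal length. Let $\mathfrak h(y)$ be the slice containing $y$, and let $V_S=var[\mathbb E\{\tilde Z\mid\mathfrak h(\tilde Y)\}]$.

**Assumption 1.** The dimension $d$ and the number $\rho\in(0,1)$ are fixed. As $n\to\infty$, we have $p/n\to\gamma\in(0,1)$, $H\to\infty$ and $\log H=o(\log n)$.

Let $\mathcal P_n$ consist of all distributions (1) with $V_S\succeq\rho^2I_d$. The parameters $\mu,\Sigma,B$ and the link are otherwise arbitrary. Put
$$
r=\varphi_\gamma(\rho^2),
$$
the accuracy of SIR for the weakest direction that the class allows.

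Since $\tilde Z$ is identified only up to an orthogonal transformation, we use the loss
$$
\ell(\hat g,g)=\min_{O^TO=I_d}\|\hat g-g\circ O\|_\phi^2,\qquad \|g\|_\phi^2=\mathbb E\,g(\tilde Z)^2 .
$$
Estimators may be randomized and may depend on $d$, $\gamma$ and $\rho$.

### 1.3 Overview of main results

Section 2 compares the data with iid observations of $(\tilde Y,\tilde W_t)$. Theorem 1 shows that nearly $n$ such observations can be manufactured when $t<r$. Theorem 2 gives a converse for $t>r$ near a least favorable link.

Section 3 gives the main result, Theorem 3. The minimax loss for $S_tm$ is $n^{-\theta(r,t)+o(1)}$ in probability, where
$$
\theta(r,t)=\begin{cases}1,&0<t\le r,\\[4pt]
\dfrac{\operatorname{artanh}\{(1-t)/\sqrt{1-r^2}\}}{\operatorname{artanh}\{(1-r)/\sqrt{1-r^2}\}},&r<t<1.\end{cases} \tag{2}
$$
No smoothness of $m$ is assumed.

Section 4 treats $t=1$. Theorem 4 gives the minimax risk over Sobolev balls up to a factor $1+o(1)$.

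Section 5 treats known mean and covariance. Theorem 5 replaces $r$ by a larger number, so ignorance of these parameters costs a power of $n$ for every $t\in(r,1)$.

Section 6 discusses the scope of the results. The proofs follow the references, as supplementary material.

### 1.4 Notation

We write $P_A$ for the orthogonal projection onto the column space of $A$, or onto $A$ if it is a subspace, and $A^+$ for the Moore–Penrose inverse. A *frame* is a matrix with orthonormal columns. The standard normal density on $\mathbb R^d$ is $\phi$. Total variation distance and Kullback–Leibler divergence are TV and KL. Positive constants $c,C$ do not depend on $n$ and may change between lines.

## 2 Comparison With Errors-in-Variables Regression

### 2.1 Accuracy below $r$

**Theorem 1 (Simulation).** *Suppose Assumption 1 holds. Fix $t\in(0,r)$ and $\epsilon\in(0,1)$, and let $n'=\lfloor n^{1-\epsilon}\rfloor$. There are $c>0$ and a randomized statistic $\{(y_i,w_i)\}_{i\le n'}$ with the following property. Uniformly over $\mathcal P_n$, its law is within total variation $O(n^{-c})$ of a mixture, over orthogonal matrices $O$, of the laws of $n'$ iid copies of $(\tilde Y,O\tilde W_t)$.*

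The statistic applies SIR to most of the sample and measures the realized accuracy on a small second part. It then adds noise to the estimated predictors of the remaining observations until their accuracy is $t$. The measurement uses the bias correction of Zeng and Huang (2026). Adding noise to reach a prescribed error level is familiar from Cook and Stefanski (1994).

### 2.2 Accuracy above $r$

Fix $\rho_1,\delta\in(0,1)$ and a measurable map $\iota:\mathbb R^d\to(0,1)$ with finite range. Let
$$
\tilde Y^0=\rho_1\tilde Z+(1-\rho_1^2)^{1/2}\tilde\varepsilon,
$$
where $\tilde\varepsilon\sim\mathcal N_d(0,I_d)$ is independent noise. For measurable $g:\mathbb R^d\to[-1,1]$, define a link $\pi_g$ as follows.

- With probability $1-\delta$, $\tilde Y$ is $\iota(\tilde Y^0)$ times an independent fair sign.
- With probability $\delta$, $\tilde Y\in\{-1,1\}$ has conditional mean $g(\tilde Z)$.

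The regression function of $\pi_g$ is $\delta g$.

**Theorem 2 (Indistinguishable links).** *Let $d$ be fixed, $p/n\to\gamma\in(0,1)$ and $\varphi_\gamma(\rho_1^2)<t<1$. There are $\delta_0>0$ and priors $\Pi_n$ on $(\Sigma,B)$, with $\mu=0$, such that the following holds for each fixed $\delta\in(0,\delta_0)$. If*
$$
\sup_z|g_n(z)|\to0\qquad\text{and}\qquad n\|S_tg_n\|_\phi^2\to0,
$$
*then the total variation distance between the $\Pi_n$-mixtures of the laws of the sample under $\pi_{g_n}$ and under $\pi_0$ tends to zero.*

Under the prior, two posterior draws of the sufficient predictors have correlation close to $\varphi_\gamma(\rho_1^2)$ on the observations that carry $g_n$. This controls the second moment of the likelihood ratio.

The theorem covers all procedures, including those that are not affine invariant. Since the general linear group is not amenable, the Hunt–Stein argument does not reduce the problem to invariant procedures. Following the strategy of Giri, Kiefer and Stein (1963) for Hotelling's test, we average over the triangular group. We then choose a nonuniform law of the directions that restores the missing symmetry, up to a bounded KL error.

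## 3 Partial Removal of the Noise

**Theorem 3 (Exact exponent).** *Suppose Assumption 1 holds. Fix $t\in(0,1)$ and $\epsilon>0$, and let $\theta=\theta(r,t)$ be given by (2).*

*(a) There are estimators $\hat g$ with*
$$
\sup_{\mathcal P_n}\mathbb P\{\ell(\hat g,S_tm)>n^{-\theta+\epsilon}\}\to0 .
$$

*(b) With the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\hat g}\ \sup_{\mathcal P_n}\mathbb P\{\ell(\hat g,S_tm)>n^{-\theta-\epsilon}\}\ge\frac12 .
$$

The exponent decreases continuously from one to zero as $t$ goes from $r$ to one. Thus $\varphi_\gamma(\rho^2)$, which was derived as the performance of one algorithm, is the largest accuracy at which any method achieves the parametric exponent uniformly over $\mathcal P_n$.

The proof uses dilated Hermite functions. They are bounded, and by Mehler's formula they are singular functions of the smoothing operator. Such functions were used for normal mixtures by Kim (2014) and Polyanskiy and Wu (2021). Here two smoothing operators are involved, one for the data and one for the target, and their singular functions differ. A generating function gives the action of the second operator on the singular functions of the first, and this produces (2).

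## 4 Complete Removal of the Noise

For an integer $s\ge1$, let $|\nabla^sm|^2=\sum_{i_1,\dots,i_s}(\partial_{i_1}\cdots\partial_{i_s}m)^2$, with weak derivatives. Let $\mathcal P_n(s,L)$ be the subset of $\mathcal P_n$ on which $\|\nabla^sm\|_\phi^2:=\mathbb E|\nabla^sm(\tilde Z)|^2\le L^2$.

**Theorem 4 (Exact constant).** *Under Assumption 1, for each fixed integer $s\ge1$ and $L>0$,*
$$
\inf_{\hat m}\sup_{\mathcal P_n(s,L)}\mathbb E\,\ell(\hat m,m)=\{1+o(1)\}\,L^2\left\{\frac{\sqrt{1-r^2}\,\operatorname{arcosh}(1/r)}{2\log n}\right\}^{s}.
$$

The logarithmic order is the usual one for Gaussian deconvolution, and the content of the theorem is the constant. It does not depend on $d$, and it involves $\gamma$ and $\rho$ only through $r$.

Ordinary Fourier deconvolution at accuracy $r$ can use squared frequencies up to about $r\log n/(1-r)$. Our estimator reaches further, because $\tfrac12\sqrt{1-r^2}\operatorname{arcosh}(1/r)<(1-r)/r$. It does so by using both the normal law of $\tilde Z$ and the bound on $m$.

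## 5 Known Covariance

For $\gamma>0$, let $\varphi^\circ_\gamma(\rho^2)$ be the unique root $x\in(0,1)$ of
$$
\gamma x(1-\rho^2x)=\rho^2(1-x). \tag{3}
$$
This is the accuracy of optimally tuned ridge regression in the normal linear model; see Dicker (2016) for the minimax theory of that estimator.

**Theorem 5.** *Suppose $\mu$ and $\Sigma$ are known, and allow any $\gamma\in(0,\infty)$. Then Theorems 1–4 hold with $\varphi_\gamma$ replaced by $\varphi_\gamma^\circ$, and with priors on $B$ alone in Theorem 2. For $\gamma<1$, we have $\varphi^\circ_\gamma(\rho^2)>\varphi_\gamma(\rho^2)$.*

For $r<t$, the exponent $\theta(r,t)$ is strictly increasing in $r$. Table 1 illustrates the resulting gap.

**Table 1.** The exponent (2) for $\gamma=1/2$ and $\rho^2=0.6$.

| Mean and covariance | Threshold | $t=0.6$ | $t=2/3$ | $t=0.7$ | $t=0.8$ | $t=0.9$ |
|---|---|---|---|---|---|---|
| Unknown | $0.6$ | 1 | 0.81 | 0.72 | 0.46 | 0.23 |
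| Known | $2/3$ | 1 | 1 | 0.89 | 0.57 | 0.28 |

## 6 Discussion and Conclusion

Over the class $\mathcal P_n$, the noise level found by Zeng and Huang (2026) is the one that governs estimation of the regression function. Reducing it by a fixed amount costs a power of $n$, and removing it leaves a logarithmic risk. SIR followed by Hermite deconvolution attains both the exponent and the constant.

These are minimax statements. For a particular link, other methods may improve on SIR. The least favorable prior also places no bound on the condition number of $\Sigma$, and we have not determined the threshold under such a bound.

The upper bounds do not use $H\to\infty$. The lower bounds use it so that the slices retain almost all the information in $\tilde Y^0$. We do not determine the exact threshold for a fixed number of slices.

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

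Bellec, P. C. (2025). Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. *Ann. Statist.* 53.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57.

Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* 52.

Carroll, R. J., Delaigle, A. and Hall, P. (2009). Nonparametric prediction in measurement error models. *J. Amer. Statist. Assoc.* 104.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89.

Delaigle, A. (2007). Nonparametric density estimation from data with a mixture of Berkson and classical errors. *Canad. J. Statist.* 35.

Diaconis, P., Eaton, M. L. and Lauritzen, S. L. (1992). Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.* 19.

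Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22.

Efromovich, S. (1997). Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.* 92.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.

Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electron. J. Stat.* 1.

Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.* 34.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* 49.

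Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* 46.

Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* 45.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Thangavelu, S. (1993). *Lectures on Hermite and Laguerre Expansions*. Princeton University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zeng, P. and Huang, H. (2026). Sliced inverse regression revisited: when the number of predictors grows proportionally with the sample size. arXiv preprint, November 2026.

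---

# Supplementary Material

Section S1 lists the results that we quote. Sections S2–S5 prove the results of Sections 2–5.

## S1 Auxiliary Facts

By *standard coordinates* we mean $\mu=0$, $\Sigma=I_p$ and $B=(I_d,0)^T$. The design matrix is then $X=(Z,X_N)$, where $X_N$ is standard normal and independent of $\mathcal F=\sigma(Z,y_1,\dots,y_n)$. A bar denotes centering of columns, and $\bar G$ is the matrix of centered slice indicators.

**Fact S1** (Zeng and Huang, 2026, Proposition 2 and Lemmas S1–S2). Let $p<n-1$ and let $F$ be a frame spanning the columns of $\bar G$. The SIR directions are affine equivariant and proportional to $\bar X^+Fu$, for eigenvectors $u$ of $F^TP_{\bar X}F$. Let $\mathcal L$ be the orthogonal complement of $1_n$ and the columns of $\bar Z$, and let $\mathcal V$ be the column space of $\check X_N=P_{\mathcal L}X_N$. Then $P_{\bar X}=P_{\bar Z}+P_{\mathcal V}$. Given $\mathcal F$, the columns of $\check X_N$ are iid standard normal in $\mathcal L$.

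**Fact S2** (Reiter's condition; Bondar and Milnes, 1981). The group of $p\times p$ upper triangular matrices with positive diagonal is amenable. Hence, for each compact subset and each $\eta>0$, there is a random group element $T$ such that the laws of $RT$ and $T$ are within total variation $\eta$ for every $R$ in that subset.

**Fact S3** (Diaconis, Eaton and Lauritzen, 1992). Let $A$ consist of the first $k$ rows of a uniform $N\times e$ frame. If $e$ is fixed, $N\to\infty$ and $k/N\to0$, then the density of $\sqrt NA$ is everywhere at most $1+o(1)$ times the standard normal density.

Indeed, with $u_j$ the eigenvalues of $A^TA$, the ratio of the densities is
$$
\prod_{j=1}^e\Big(\frac2N\Big)^{k/2}\frac{\Gamma\{(N-j+1)/2\}}{\Gamma\{(N-k-j+1)/2\}}(1-u_j)^{(N-k-e-1)/2}e^{Nu_j/2}.
$$
Each factor is maximal at $u_j=(k+e+1)/N$, where it tends to one by Stirling's formula.

**Fact S4** (Hanson–Wright inequality; Vershynin, 2018). For a standard normal vector $\zeta$ and symmetric $A$,
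$$
\mathbb P(|\zeta^TA\zeta-\operatorname{tr}A|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|_{op})\}.
$$
A union bound over a $1/4$-net gives the following consequence. Let $X$ be $N\times j$ standard normal, with $N\le2\delta n$, $\delta<1$ and $j\asymp n$, and let $0\preceq\Lambda\preceq I_j/j$. Then $\|X\Lambda X^T-\operatorname{tr}(\Lambda)I_N\|_{op}\le C\sqrt\delta$ except with probability $2e^{-\delta n}$, where $C$ does not depend on $\delta$.

**Fact S5** (Hermite functions; Thangavelu, 1993). The Hermite functions $h_k$ form an orthonormal basis of $L^2(\mathbb R)$. They satisfy $|h_k|\le1$ and $-h_k''+x^2h_k=(2k+1)h_k$. The $L^1$, $L^2$ and $L^\infty$ norms of $h_k$, and of its derivatives of any fixed order, grow at most polynomially in $k$. For $|u|<1$, Mehler's formula is
$$
\sum_ku^kh_k(x)h_k(y)=\frac1{\sqrt{\pi(1-u^2)}}\exp\Big\{-\frac{1-u}{1+u}\frac{(x+y)^2}4-\frac{1+u}{1-u}\frac{(x-y)^2}4\Big\}.
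$$

**Fact S6** (Marchenko–Pastur law; Bai and Silverstein, 2010). Let $X$ be $n\times p$ standard normal, $p/n\to\gamma>0$, $\kappa>0$ and $\mathcal G=(XX^T/n+\kappa I)^{-1}$. Let $v=v(\kappa)$ be the positive root of $1/v=\kappa+\gamma/(1+v)$. Then $\operatorname{tr}(\mathcal G)/n\to v$ and $\operatorname{tr}(\mathcal G^2)/n\to-v'(\kappa)$. By Gaussian concentration, any fixed deviation from these limits has probability $O(e^{-cn})$.

## S2 Proofs for Section 2

### Proof of Theorem 1

Split the sample into parts of sizes $n_1$, $n_2=\lceil n/\log n\rceil$ and $n'$, so that $p/n_1\to\gamma$.

Call an event *likely* if its complement has probability $O(n^{-c})$ for some $c>0$, uniformly over $\mathcal P_n$. Write $A\approx A'$ if $\|A-A'\|_F\le n^{-1/2+\eta}$ is likely for every $\eta>0$. Since $H=n^{o(1)}$, this relation is unaffected by factors, or union bounds, of size polynomial in $H$. By Chebyshev's inequality, an average over the first or second part is $\approx$ its mean whenever the summands have bounded variance.

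Steps 1 and 2 concern the first part of the sample. We analyze them in standard coordinates.

*Step 1: the oracle matrix.* Let $\gamma_n=(p-d)/(n_1-d-1)$ and
$$
A=F^TP_{\bar Z}F,\qquad \hat A=\frac{F^TP_{\bar X}F-\gamma_nI}{1-\gamma_n}.
$$
For an $\mathcal F$-measurable unit vector $u\in\mathcal L$, the variable $u^TP_{\mathcal V}u$ has a Beta law with mean $\gamma_n$ and variance $O(1/n)$. Polarization gives $F^TP_{\mathcal V}F\approx\gamma_nF^TP_{\mathcal L}F=\gamma_n(I-A)$. Hence $\hat A\approx A$.

Let $M\in\mathbb R^{H\times d}$ have rows $\mathbb E[\tilde Z^T1\{\mathfrak h(\tilde Y)=h\}]$. Since $\bar G^T\bar Z/n_1\approx M$ and $\bar Z^T\bar Z/n_1\approx I_d$,
$$
\hat\Gamma:=\bar G^TF\hat AF^T\bar G/n_1\approx\bar G^TP_{\bar Z}\bar G/n_1\approx MM^T. \tag{S1}
$$

Let the $i$th row of $D$ be the population mean of $\tilde Z^T$ on the slice containing $y_i$. The columns of $\bar D$ lie in the span of $\bar G$, so
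$$
\bar Z^TP_{\bar G}\bar Z/n_1\succeq(\bar Z^T\bar D+\bar D^T\bar Z-\bar D^T\bar D)/n_1\approx V_S .
$$
The variances involved are bounded by Jensen's inequality. Thus the $d$th largest eigenvalue of $A$ is likely at least $\rho^2-o(1)$.

Let $u_1,\dots,u_d$ be leading orthonormal eigenvectors of $\hat A$. By Weyl's inequality and $\hat A\approx A$, it is likely that
$$
\|P_{\bar Z}f\|^2\ge\rho^2-o(1)\quad\text{for all unit }f\in\operatorname{span}(Fu_1,\dots,Fu_d). \tag{S2}
$$

*Step 2: accuracy.* Put $\hat\beta(f)=\sqrt{n_1}\,\bar X^+f$. Its noise and signal coordinates are
$$
\hat\beta_N=\sqrt{n_1}\,\check X_N^+f,\qquad \hat\beta_S=\sqrt{n_1}\,\bar Z^+f-\bar Z^+X_N\hat\beta_N .
$$
First let $f$ be an $\mathcal F$-measurable unit vector in the span of $F$. In the polar decomposition of $\check X_N$, the frame is independent of the Wishart matrix $\check X_N^T\check X_N$. Hence $\|\hat\beta_N\|^2$ equals $n_1\|P_{\mathcal V}f\|^2$ divided by a $\chi^2_{n_1-p}$ variable. Given $(\mathcal F,\check X_N)$, the vector $\bar Z^+X_N\hat\beta_N$ is centered normal with covariance $\|\hat\beta_N\|^2(\bar Z^T\bar Z)^{-1}$. Therefore
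$$
\|\hat\beta_S\|^2\approx\|P_{\bar Z}f\|^2,\qquad \|\hat\beta_N\|^2\approx\frac{n_1\gamma_n}{n_1-p}\,\|P_{\mathcal L}f\|^2. \tag{S3}
$$
All four expressions are quadratic forms in $f$. By polarization, (S3) holds simultaneously for all unit vectors in the span of $F$.

Let $\hat B=(\hat\beta(Fu_1),\dots,\hat\beta(Fu_d))$, which spans the SIR subspace. Fix $t'\in(t,r)$. By (S2) and (S3), it is likely that:

- the eigenvalues of $\hat B^T\Sigma\hat B$ lie in $[c,C]$;
- every nonzero $\hat\beta$ in the span of $\hat B$ satisfies $\|\hat\beta_S\|^2/\|\hat\beta\|^2\ge t'$.

*Step 3: calibration.* Condition on the first part of the sample, on these likely events. The standardized estimated predictor has the representation
$$
\tilde U=(\hat B^T\Sigma\hat B)^{-1/2}\hat B^T(\tilde X-\mu)=C_0\tilde Z+(I-\Psi)^{1/2}\tilde\zeta,\qquad \Psi=C_0C_0^T\succeq t'I,
$$
with $\tilde\zeta$ standard normal and independent of $(\tilde Z,\tilde Y)$.

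The covariance between the slice indicators and $\tilde U$ is $M_U=MC_0^T$. Sample moments from the second part estimate $\hat B^T\mu$, $\hat B^T\Sigma\hat B$ and $M_U$ with errors $\approx0$.

The matrix $M$ is not too badly conditioned. Let $p_h$ be the slice probabilities and $u$ a unit vector. Hölder's inequality gives $|(Mu)_h|\le3^{1/4}p_h^{3/4}$, so
$$
\rho^2\le\sum_{h:\,p_h>0}(Mu)_h^2/p_h\le3^{1/3}H\|Mu\|^{2/3}.
$$
Thus the smallest singular values of $M$ and $M_U$ are at least $cH^{-3/2}$. Since $M_U^+M=C_0^{-T}$,
$$
\Psi^{-1}=M_U^+(MM^T)(M_U^+)^T .
$$
Substituting the estimate of $M_U$ and $\hat\Gamma$ from (S1) gives an estimate $\hat\Psi\approx\Psi$.

*Step 4: output.* For the third part of the sample, let $\hat u_i$ be $\hat B^Tx_i$ standardized by the estimated mean and covariance. Put
$$
w_i=\sqrt t\,\hat\Psi^{-1/2}\hat u_i+(I-t\hat\Psi^{-1})^{1/2}\zeta_i,
$$
with fresh standard normal vectors $\zeta_i$. This is likely well defined; otherwise set $w_i=0$.

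With the true values in place of the estimates, $w_i$ given $(z_i,y_i)$ would be $\mathcal N_d\{\sqrt t\,Oz_i,(1-t)I\}$, where $O=\Psi^{-1/2}C_0$ is orthogonal. Condition on the first two parts, on the likely event that all estimation errors are at most $n^{-1/2+\epsilon/4}$. The output pairs are then iid. The conditional law of $w_i$ is normal, and its slope, intercept and covariance are within $Cn^{-1/2+\epsilon/4}$ of the ideal ones.

Since $t<1$, the KL divergence per pair is $O(n^{-1+\epsilon/2})$. The total is $O(n^{-\epsilon/2})$, and Pinsker's inequality completes the proof. ∎

### Proof of Theorem 2

Write $r_1=\varphi_\gamma(\rho_1^2)$ and $\lambda=\rho_1^2/(1-\rho_1^2)$.

*Step 1: a more informative experiment.* Choose $a_n\to0$ so slowly that $f=g_n/a_n$ satisfies $|f|\le1$ and $n\|S_tf\|_\phi^2\to0$. A sign with mean $g_n(z)$ can be generated by drawing a sign with mean $f(z)$ with probability $a_n$, and a fair sign otherwise. Under $\pi_0$, use the same mechanism with $f$ replaced by zero.

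Reveal which mechanism was used for each observation, and reveal $y_i^0$ where it was used. This can only increase the total variation distance.

The mechanism labels are independent of the predictors, so we condition on them. After reordering, the first $N$ responses are signs, the first $k$ of these have mean $f(z_i)$ or zero according to the hypothesis, and the matrix $Y^0=(y_i^0)_{i>N}$ is observed. With probability tending to one,
$$
\delta n/2\le N\le2\delta n,\qquad k\le\sqrt{a_n}\,n .
$$
All bounds below are uniform over such $N$ and $k$. Denote the first $k$ signs by $e=(e_1,\dots,e_k)$. The other signs are independent noise and can be discarded.

*Step 2: the prior.* Let $\xi\in\mathbb R^{p\times d}$ have independent rows $\xi_j\sim\mathcal N_d(0,\sigma_j^2I_d)$, where
$$
\sigma_j^2=\frac{n(n-p)}{p(n-j)(n-j+1)}\asymp\frac1n .
$$
Telescoping gives $\sum_{l>j}\sigma_l^2=n(p-j)/\{p(n-j)\}$. Hence
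$$
\sum_{j=1}^p\sigma_j^2=1,\qquad (n-j+1)\sigma_j^2+\sum_{l>j}\sigma_l^2=\frac np . \tag{S4}
$$

For an independent triangular matrix $T$, set $\Sigma=T^TT$ and $B=T^{-1}\xi(\xi^T\xi)^{-1/2}$. Then $X=X_0T$ with $X_0$ standard normal, and $Z=X_0\xi(\xi^T\xi)^{-1/2}$ does not involve $T$.

Let $X_0=UR$ be the QR decomposition. The frame $U$ is uniform and independent of $R$. By Bartlett's decomposition, the entries of $R$ are independent, with $R_{jj}^2\sim\chi^2_{n-j+1}$ and $R_{jl}\sim\mathcal N(0,1)$ for $l>j$.

Observing $X$ is equivalent to observing $(U,RT)$. By Fact S2 and tightness of $R$, we can choose the law of $T$ so that replacing $RT$ by $T$ changes the law of the data by at most $1/n$ in total variation, under either hypothesis. Since $T$ is independent of everything else, it remains to treat the data $(\mathcal D,e)$, where $\mathcal D=(U,Y^0)$.

*Step 3: a Gaussian reference model.* Put $\Theta=R\xi$ and $Z'=X_0\xi=U\Theta$. Then
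$$
\mathbb E\|Z-Z'\|_F^2=n\,\mathbb E\|I-(\xi^T\xi)^{1/2}\|_F^2\le n\,\mathbb E\|I-\xi^T\xi\|_F^2=O(1). \tag{S5}
$$
Let $P$ be the law of $(\mathcal D,Z')$, which is the same under both hypotheses. Let $Q$ be its law when $\Theta$ instead has iid $\mathcal N(0,n/p)$ entries and $Y^0$ is generated from $Z'$. We claim that $\mathrm{KL}(P\|Q)=O(1)$.

Condition on $R_{jj}$ and on the rows of $R$ and $\xi$ with index greater than $j$. These determine the later rows of $\Theta$, and row $j$ is centered normal with covariance
$$
V_j=R_{jj}^2\sigma_j^2I_d+\sum_{l>j}\xi_l\xi_l^T .
$$
By (S4), $\mathbb EV_j=(n/p)I_d$. Uniformly in $j$, we also have $\mathbb E\|V_j-\mathbb EV_j\|_F^4=O(n^{-2})$ and $\mathbb E(R_{jj}^2\sigma_j^2)^{-2}=O(1)$.

Use the chain rule, convexity of KL, and $x-1-\log x\le(x-1)^2/x$. The divergence between the two laws of $\Theta$ is at most
$$
C\sum_{j=1}^p\mathbb E\frac{\|V_j-\mathbb EV_j\|_F^2}{R_{jj}^2\sigma_j^2}=O(1).
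$$
By convexity again, $Y^0$ adds at most $(\lambda/2)\mathbb E\|Z-Z'\|_F^2=O(1)$. This proves the claim.

Define
$$
\mathcal A=\Big\{\frac{dP}{dQ}\le n,\quad \frac{dP_{\mathcal D}}{dQ_{\mathcal D}}\ge\frac1n,\quad \|Z-Z'\|_F\le n^{1/4}\Big\}.
$$
The first condition fails with probability at most $\{\mathrm{KL}(P\|Q)+1\}/\log n$, and the second with probability at most $1/n$. With (S5), this gives $\mathbb P(\mathcal A)\to1$.

Both models are invariant under a common orthogonal transformation of the first $N$ rows of $U$, $Z$ and $Z'$. We choose invariant versions of the densities, so that $\mathcal A$ is invariant too.

*Step 4: two posterior draws.* Draw $\mathcal D$, and then two conditionally independent copies $(Z^1,Z'^1)$ and $(Z^2,Z'^2)$ given $\mathcal D$. Let $\mathsf M$ be their joint law, restricted to the event that both copies satisfy $\mathcal A$. Let $Q^{(2)}$ be the unrestricted law of $(\mathcal D,Z'^1,Z'^2)$ built in the same way from $Q$. By the definition of $\mathcal A$, the corresponding marginal of $\mathsf M$ is at most $n^3Q^{(2)}$.

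Let $\mathsf G$ be $N^{-1}$ times the $2d\times2d$ Gram matrix of the first $N$ rows of $(Z^1,Z^2)$. We claim that
$$
\mathsf M\{\|\mathsf G-\mathsf G_*\|_{op}>C\sqrt\delta\}\le Cn^3e^{-cn},\qquad 
\mathsf G_*=\begin{pmatrix}I_d&r_1I_d\\r_1I_d&I_d\end{pmatrix}, \tag{S6}
$$
for small $\delta$ and large $n$, where $c$ may depend on $\delta$ but $C$ does not.

Let $U_0$ consist of the first $N$ rows of $U$, and put $J=U_0U_0^T$. Under $Q$, each column of $\Theta$ has posterior covariance $\{(p/n)I+\lambda(I-U_0^TU_0)\}^{-1}$. Thus the prior and posterior covariances of the first $N$ entries of a column of $Z'$ are
$$
\Omega_0=(n/p)J,\qquad \Omega_1=J\{(p/n)I+\lambda(I-J)\}^{-1}.
$$
Under $Q^{(2)}$ and given $U$, the two copies of these entries are jointly centered normal. Each has covariance $\Omega_0$, and their cross-covariance is $\Omega_0-\Omega_1$. Different columns are independent.

The matrix $J$ has the law of $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$, for independent $N\times N$ standard Wishart matrices with $p$ and $n-p$ degrees of freedom. Fact S4 gives $\|J-\gamma I\|_{op}\le C\sqrt\delta$ outside an exponentially small event. Since $\gamma/\{\gamma+\lambda(1-\gamma)\}=1-r_1$, we then have
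$$
\|\Omega_0-I\|_{op}+\|\Omega_1-(1-r_1)I\|_{op}\le C\sqrt\delta. \tag{S7}
$$
Applying Fact S4 to each entry shows that the Gram matrix formed from $(Z'^1,Z'^2)$ is within $C\sqrt\delta$ of $\mathsf G_*$, except with $Q^{(2)}$-probability $Ce^{-cn}$. On the remaining event, the last condition in $\mathcal A$ shows that $\mathsf G$ differs from this matrix by $o(1)$. This proves (S6).

*Step 5: the second moment.* The likelihood ratio of the data is $\mathbb E(\mathcal R\mid\mathcal D)$, evaluated at fixed $e$, where $\mathcal R=\prod_{i\le k}\{1+e_if(z_i)\}$. Split $\mathcal R-1$ according to $\mathcal A$, apply the Cauchy–Schwarz inequality on $\mathcal A$, and average over fair signs. This gives
$$
2\,\mathrm{TV}\le2\,\mathbb P(\mathcal A^c)+\Big(\int\Big[\prod_{i\le k}\{1+f(z_i^1)f(z_i^2)\}-1\Big]d\mathsf M\Big)^{1/2}. \tag{S8}
$$
The exceptional event in (S6) contributes at most $C2^kn^3e^{-cn}$ to the integral, which tends to zero because $k=o(n)$.

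Outside that event, condition on $\mathsf G$. By invariance of $\mathsf M$, the first $N$ rows of $(Z^1,Z^2)$ have the law of $\sqrt NF_0\mathsf G^{1/2}$, with $F_0$ a uniform $N\times2d$ frame. The product in (S8) is nonnegative, so Fact S3 bounds its conditional mean by
$$
\{1+o(1)\}\{1+\mathbb Ef(\tilde Z^1)f(\tilde Z^2)\}^k,\qquad(\tilde Z^1,\tilde Z^2)\sim\mathcal N_{2d}(0,\mathsf G).
$$

Put $\mathsf C=\{\mathsf G-(1-t)I\}/t$. At $\mathsf G=\mathsf G_*$, its eigenvalues are $1\pm r_1/t$. Choose $\delta_0$ so that they stay in a fixed compact subset of $(0,2)$. We may write $\tilde Z^j=\sqrt t\,\tilde W^j+\sqrt{1-t}\,\tilde\zeta^j$, with $(\tilde W^1,\tilde W^2)\sim\mathcal N_{2d}(0,\mathsf C)$ and independent standard normal $\tilde\zeta^j$. The Cauchy–Schwarz inequality relative to $\mathcal N_{2d}(0,I)$ gives
$$
|\mathbb Ef(\tilde Z^1)f(\tilde Z^2)|=|\mathbb E\,S_tf(\tilde W^1)S_tf(\tilde W^2)|\le\det\{\mathsf C(2I-\mathsf C)\}^{-1/4}\|S_tf\|_\phi^2=o(1/n).
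$$
The conditional mean of the product is therefore at most $1+o(1)$, and the right side of (S8) tends to zero. ∎

Both lower bounds use Theorem 2 through the following lemma.

**Lemma S1.** *Under Assumption 1, fix $q\in(r,1)$. One can choose $\rho_1$, $\iota$ and $\delta$ so that Theorem 2 applies with $t=q$ and, for large $n$, every distribution (1) with a link $\pi_g$ belongs to $\mathcal P_n$.*

*Proof.* Choose $\rho_1>\rho$ with $\varphi_\gamma(\rho_1^2)<q$. We have $var\{\mathbb E(\tilde Z\mid\tilde Y^0)\}=\rho_1^2I$. By martingale convergence along finite partitions, some $\iota$ with finite range satisfies $V_\iota:=var[\mathbb E\{\tilde Z\mid\iota(\tilde Y^0)\}]\succ\rho^2I$.

Take $\delta<\delta_0$ with $(1-\delta)V_\iota\succeq\rho^2I$. For large $H$, the slices separate the finitely many values of $\tilde Y$, so $V_S\succeq(1-\delta)V_\iota$. ∎

## S3 Proofs for Section 3

Fix $q\in(0,1)$ and put $b=(1-q^2)^{-1/4}$. For a multi-index $\alpha$, let
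$$
\psi_\alpha(z)=\prod_{j=1}^db^{1/2}h_{\alpha_j}(bz_j).
$$
These functions form an orthonormal basis of $L^2(\mathbb R^d)$ with Lebesgue measure. For $q\le t<1$, define
$$
\nu_t=\frac{1-b^2(1-t)}{1+b^2(1-t)} .
$$
Then $\nu_q\le\nu_t<1$, $\log(1/\nu_q)=\operatorname{arcosh}(1/q)$ and $\theta(q,t)=\log\nu_t/\log\nu_q$.

**Lemma S2.** *(a) There is $c_q>0$ such that, with $\lambda_\alpha=c_q\nu_q^{|\alpha|}$, every bounded measurable $g$ satisfies*
$$
\langle S_qg,S_q\psi_\alpha\rangle_\phi=\lambda_\alpha\int g\psi_\alpha\,dz .
$$

*(b) For fixed $t\in[q,1)$, we have $\|S_t\psi_\alpha\|_\phi^2\le C\nu_t^{|\alpha|}$. If $\alpha=(k,0,\dots,0)$, we also have $\|S_t\psi_\alpha\|^2_\phi\ge c(k+1)^{-1/2}\nu_t^k$.*

*Proof.* The kernels and basis functions factor over coordinates, so take $d=1$. We have $\langle S_tg,S_tg'\rangle_\phi=\mathbb E\,g(Z_1)g'(Z_2)$, where $Z_1,Z_2$ are standard normal with correlation $t$. Their joint density is proportional to
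$$
\exp\Big\{-\frac{(z_1+z_2)^2}{4(1+t)}-\frac{(z_1-z_2)^2}{4(1-t)}\Big\}.
$$
Now $b^2(1-\nu_q)/(1+\nu_q)=1/(1+q)$ and $b^2(1+\nu_q)/(1-\nu_q)=1/(1-q)$. By Mehler's formula, the density at $t=q$ is a positive multiple of $\sum_k\nu_q^k\psi_k(z_1)\psi_k(z_2)$. This proves (a).

For (b), take the expectation of Mehler's formula at $(bZ_1,bZ_2)$. The variables $Z_1\pm Z_2$ are independent with variances $2(1\pm t)$, so
$$
\begin{aligned}
\sum_ku^k\|S_t\psi_k\|_\phi^2
&=\frac b{\sqrt\pi}\big[\{1+u+b^2(1+t)(1-u)\}\{1-u+b^2(1-t)(1+u)\}\big]^{-1/2}\\
&=C\{(1-\nu'u)(1-\nu_tu)\}^{-1/2},
\end{aligned}
$$
where $\nu'=\{b^2(1+t)-1\}/\{b^2(1+t)+1\}$. Since $b^4(1-t^2)\le1$, we have $0<\nu'\le\nu_t$. The coefficient of $u^k$ therefore lies between $C\binom{2k}k4^{-k}\nu_t^k$ and $C\nu_t^k$. ∎

Given $n'$ iid copies $(y_i,w_i)$ of $(\tilde Y,\tilde W_q)$, define
$$
a_\alpha=\int m\psi_\alpha\,dz,\qquad \hat a_\alpha=\frac1{n'\lambda_\alpha}\sum_{i\le n'}y_i\,S_q\psi_\alpha(w_i).
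$$
Since $|\tilde Y|\le1$, Lemma S2(a) and Fact S5 give
$$
\mathbb E\hat a_\alpha=a_\alpha,\qquad var(\hat a_\alpha)\le\frac1{n'\lambda_\alpha},\qquad |a_\alpha|\le C(1+|\alpha|)^C. \tag{S9}
$$
Replacing $\tilde W_q$ by $O\tilde W_q$ replaces $m$ by $m\circ O^T$, which changes neither the loss nor the Sobolev norm. For $q<r$, Theorem 1 therefore lets us work with such a sample of size $n'=\lfloor n^{1-\eta}\rfloor$, for any fixed $\eta\in(0,1)$, at a cost $O(n^{-c})$ in total variation.

### Proof of Theorem 3

(a) Take $q=t$ if $t<r$, and otherwise take $q<r$ close to $r$. Let
$$
K=\Big\lfloor\frac{\log n'}{\log(1/\nu_q)}\Big\rfloor,\qquad \hat g=\sum_{|\alpha|<K}\hat a_\alpha S_t\psi_\alpha .
$$
The expansion $S_tm=\sum_\alpha a_\alpha S_t\psi_\alpha$ holds in $L^2(\phi)$. Indeed, it holds when $m$ is truncated to a ball. Dominated convergence removes the truncation, by the last bound in (S9) and Lemma S2(b).

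Since $\nu_q\le\nu_t$ and $n'\nu_q^K\ge1$,
$$
\mathbb E\|\hat g-S_tm\|_\phi\le C\sum_{|\alpha|<K}\Big(\frac{\nu_t^{|\alpha|}}{n'\nu_q^{|\alpha|}}\Big)^{1/2}+C\sum_{|\alpha|\ge K}(1+|\alpha|)^C\nu_t^{|\alpha|/2}\le CK^C\nu_t^{K/2}.
$$
The square of the right side is $n^{-(1-\eta)\theta(q,t)+o(1)}$. Take $\eta$ small and apply Markov's inequality, using continuity of $\theta$.

(b) If $t>r$, take $q\in(r,t)$ close to $r$, and let
$$
K=\Big\lceil\frac{\log n}{\log(1/\nu_q)}\Big\rceil,\qquad g_n=\frac{\psi_{(K,0,\dots,0)}}{\log n}.
$$
Then $\sup|g_n|\to0$. Lemma S2 gives $n\|S_qg_n\|_\phi^2\to0$ and $\|S_tg_n\|_\phi^2=n^{-\theta(q,t)+o(1)}$. If $t\le r$, take any $q\in(r,1)$ and the constant function $g_n=n^{-1/2}/\log n$.

In either case, Lemma S1 and Theorem 2 give two mixtures over $\mathcal P_n$ whose total variation distance tends to zero. Their targets are $0$ and $\delta S_tg_n$. Every $\hat g$ satisfies
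$$
\ell(\hat g,0)^{1/2}+\ell(\hat g,\delta S_tg_n)^{1/2}\ge\delta\|S_tg_n\|_\phi .
$$
Under one of the mixtures, the loss is therefore at least $\delta^2\|S_tg_n\|_\phi^2/4$ with probability at least $1/2-o(1)$. Continuity of $\theta$ completes the proof. ∎

## S4 Proofs for Section 4

We keep the notation of Section S3. The first lemma relates Fourier frequency to Hermite degree.

**Lemma S3.** *Let $G=\chi e^{\mathrm i\omega\vartheta}$ with $\omega\ge0$. Suppose either that $\chi=\sqrt\phi$ and $\vartheta(z)=u^Tz$ for a unit vector $u$, or that $\chi$ is a fixed smooth function with compact support away from zero and $\vartheta(z)=\|z\|$. Then, for each integer $j\ge1$,*
$$
\big|b^2(2|\alpha|+d)-\omega^2\big|^{j}\,\Big|\int G\psi_\alpha\,dz\Big|\le C_j(1+\omega)^j .
$$

*Proof.* The operator $\mathcal H=-\Delta+b^4\|z\|^2$ satisfies $\mathcal H\psi_\alpha=b^2(2|\alpha|+d)\psi_\alpha$. Since $\|\nabla\vartheta\|=1$,
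$$
(\mathcal H-\omega^2)G=e^{\mathrm i\omega\vartheta}(\mathcal H\chi-2\mathrm i\omega\nabla\vartheta\cdot\nabla\chi-\mathrm i\omega\chi\Delta\vartheta).
$$
Iteration gives $\|(\mathcal H-\omega^2)^jG\|_{L^2}\le C_j(1+\omega)^j$. Take the inner product with $\psi_\alpha$ and integrate by parts. ∎

For bounded $m$, write $\Phi_m(u)=\int m(z)\sqrt{\phi(z)}\,e^{\mathrm iu^Tz}dz$.

**Lemma S4.** *As $\omega\to\infty$, uniformly over $m$ with $|m|\le1$ and $\|\nabla^sm\|_\phi\le L$,*
$$
(2\pi)^{-d}\int_{\|u\|>\omega}|\Phi_m(u)|^2du\le\{L+o(1)\}^2\omega^{-2s}.
$$

*Proof.* By Leibniz's rule, $\nabla^s(m\sqrt\phi)=\sqrt\phi\,\nabla^sm+E_m$, where $E_m$ involves only derivatives of $m$ of order less than $s$. We show that the functions $E_m$ form a precompact subset of $L^2$.

On the unit cube centered at $l\in\mathbb Z^d$, the $L^2$ norm of $\nabla^sm$ is at most $C\exp(\|l\|^2/4+C\|l\|)$. The interpolation inequality on that cube gives
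$$
\|\nabla^jm\|_{L^2}\le C\big(1+\|\nabla^sm\|_{L^2}^{j/s}\big),\qquad j<s.
$$
The derivatives of $\sqrt\phi$ of order at most $s+1$ are bounded there by $C\exp(-\|l\|^2/4+C\|l\|)$. Hence the norm of $E_m$ on the cube is at most $C\exp\{-\|l\|^2/(4s)+C\|l\|\}$. The functions $E_m$ are also bounded in $H^1$ on each ball. Rellich's theorem gives precompactness.

The Fourier transforms of the $E_m$ therefore have uniformly vanishing $L^2$ tails. Plancherel's identity yields
$$
(2\pi)^{-d}\int_{\|u\|>\omega}\|u\|^{2s}|\Phi_m(u)|^2du\le\{L+o(1)\}^2,
$$
which implies the claim. ∎

### Proof of Theorem 4

*Upper bound.* Fix $q<r$ and a small $\eta>0$, and use the sample of size $n'=\lfloor n^{1-\eta}\rfloor$ from Theorem 1. Put
$$
K=\Big\lfloor\frac{(1-2\eta)\log n}{\log(1/\nu_q)}\Big\rfloor,\qquad \omega^2=2(1-\eta)b^2K .
$$
Let $c_\alpha(u)=\int\sqrt\phi\,e^{\mathrm iu^Tz}\psi_\alpha\,dz$. By Lemma S3 and Fact S5, the Hermite series of $\sqrt\phi\,e^{\mathrm iu^Tz}$ converges in $L^1$. Hence $\Phi_m(u)=\sum_\alpha a_\alpha c_\alpha(u)$.

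Estimate $\Phi_m(u)$ by $\sum_{|\alpha|<K}\hat a_\alpha c_\alpha(u)$ when $\|u\|\le\omega$, and by zero otherwise. Obtain $\hat m$ by inverting the Fourier transform, dividing by $\sqrt\phi$, and truncating the real part to $[-1,1]$.

For $\|u\|\le\omega$ and $|\alpha|\ge K$, Lemma S3 gives $|c_\alpha(u)|\le C_j|\alpha|^{-j/2}$ for every $j$. By (S9), the bias is therefore smaller than any power of $1/K$, uniformly in such $u$. Since $\sum_\alpha|c_\alpha(u)|^2=1$, the variance is at most
$$
\sum_{|\alpha|<K}var(\hat a_\alpha)\le CK^dn^{-\eta}.
$$
Thus the frequencies $\|u\|\le\omega$ contribute $o(\omega^{-2s})$ to the risk. By Lemma S4, the rest contribute at most $\{L+o(1)\}^2\omega^{-2s}$. The loss is at most four, so the total variation error in Theorem 1 is negligible. Finally,
$$
\omega^2\sim(1-\eta)(1-2\eta)\frac{2\log n}{\sqrt{1-q^2}\,\operatorname{arcosh}(1/q)} .
$$
Let $\eta\downarrow0$ and $q\uparrow r$.

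*Lower bound.* Fix $q\in(r,1)$ and $\eta>0$, and choose $\rho_1,\iota,\delta$ by Lemma S1. Put
$$
K=\Big\lceil\frac{\log n}{\log(1/\nu_q)}\Big\rceil,\qquad \omega^2=2(1+\eta)b^2K .
$$
Let $\chi\ne0$ be smooth, radial and supported in $1<\|z\|<2$. Obtain $g$ from $\chi(z)\cos(\omega\|z\|)$ by deleting all Hermite components with $|\alpha|<K$. The function $g$ is radial, because this deletion is a spectral projection of $\mathcal H$.

By Lemma S3, every deleted coefficient is $O(K^{-j})$ for every $j$. By Fact S5, the deleted function and its derivatives up to order $s$ tend to zero uniformly. Together with the Riemann–Lebesgue lemma, this gives
$$
\sup|g|=O(1),\qquad \|g\|_\phi\to\|\chi\|_\phi/\sqrt2,\qquad \|\nabla^sg\|_\phi\sim\omega^s\|g\|_\phi .
$$
Lemma S2(a) gives $\|S_qg\|_\phi^2\le C\nu_q^K\le C/n$.

Set $g_n=Lg/(\delta\|\nabla^sg\|_\phi)$. Then $\sup|g_n|\to0$ and $n\|S_qg_n\|_\phi^2\to0$. For large $n$, the links $\pi_{\pm g_n}$ give distributions in $\mathcal P_n(s,L)$. By Theorem 2 and the triangle inequality, the total variation distance between their mixtures tends to zero.

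The regression functions $\pm\delta g_n$ are radial, so the minimization over $O$ in the loss has no effect. Hence
$$
\ell(\hat m,\delta g_n)+\ell(\hat m,-\delta g_n)\ge2\|\delta g_n\|_\phi^2 .
$$
Integrating against the minimum of the two mixture densities shows that the minimax risk is at least
$$
\{1-o(1)\}\|\delta g_n\|_\phi^2\sim L^2\omega^{-2s}.
$$
Let $\eta\downarrow0$ and $q\downarrow r$. ∎

## S5 Proofs for Section 5

### Proof of Theorem 5

Take $\mu=0$ and $\Sigma=I_p$. The function $\varphi_\gamma^\circ$ is continuous and increasing in $\rho^2$. Lemma S1 and Sections S3–S4 use only these properties of the threshold, together with Theorems 1 and 2. It is therefore enough to prove the analogues of those two theorems.

In Fact S6, take $\kappa=\gamma(1-\rho^2)/\rho^2$ and put $x=v/(1+v)$. The equation for $v$ and its derivative give
$$
\kappa v=1-\gamma x,\qquad -v'=\frac{v^2}{1-\gamma x^2},\qquad v+\kappa v'=\frac{\gamma x^2}{1-\gamma x^2}. \tag{S10}
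$$
The first identity is equivalent to (3), so $x=\varphi^\circ_\gamma(\rho^2)$.

*The analogue of Theorem 1.* In Step 1 of its proof, use
$$
\hat A=F^T\{XX^T-(p-d)I\}F/n_1 .
$$
Given $\mathcal F$, the matrix $F^TX_N$ is standard normal. Hence $\hat A\approx F^T\bar Z\bar Z^TF/n_1\approx A$, and (S1) and (S2) remain valid.

In Step 2, use the ridge coefficient
$$
\hat\beta(f)=n_1^{-1/2}X^T(XX^T/n_1+\kappa I)^{-1}f .
$$
Put $E=Z/\sqrt{n_1}$ and $\mathcal G=(X_NX_N^T/n_1+\kappa I)^{-1}$. The Woodbury identity gives
$$
\hat\beta_S=(I+E^T\mathcal GE)^{-1}E^T\mathcal Gf,\qquad \|\hat\beta_N\|^2=(f-E\hat\beta_S)^T(\mathcal G-\kappa\mathcal G^2)(f-E\hat\beta_S).
$$
The matrix $\mathcal G$ is bounded, orthogonally invariant and independent of $\mathcal F$. For $j=1,2$ and an $\mathcal F$-measurable unit vector $u$, the difference $u^T\mathcal G^ju-\operatorname{tr}(\mathcal G^j)/n_1$ thus has second moment $O(1/n)$.

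Apply polarization on the span of $(F,Z)$, followed by Fact S6 and (S10). With $a=\|P_{\bar Z}f\|^2$, it is likely that, up to any fixed error and for all unit $f$ in the span of $F$,
$$
\|\hat\beta_S\|^2=x^2a,\qquad \|\hat\beta_N\|^2=\frac{\gamma x^2}{1-\gamma x^2}\,(1-2xa+x^2a).
$$
The ratio of the first expression to the second increases with $a$. By (3), it equals $x/(1-x)$ at $a=\rho^2$. The two conclusions of Step 2 therefore hold for every $t'<x$. Steps 3 and 4 are unchanged.

*The analogue of Theorem 2.* Let $r_1=\varphi_\gamma^\circ(\rho_1^2)$. Take $T=I$, $\sigma_j^2=1/p$, $Z'=X\xi$ and $\mathcal D=(X,Y^0)$. Define $Q$ by generating $Y^0$ from $Z'$ instead of $Z$. Then (S5) holds and gives $\mathrm{KL}(P\|Q)=O(1)$. Both models are invariant under orthogonal transformations of the first $N$ rows. Only (S7) needs a new proof.

Let $X_{(0)}$ consist of the first $N$ rows of $X$, and $X_{(1)}$ of the rest. Now
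$$
\Omega_0=X_{(0)}X_{(0)}^T/p,\qquad \Omega_1=X_{(0)}\Lambda X_{(0)}^T,\qquad \Lambda=(pI+\lambda X_{(1)}^TX_{(1)})^{-1}.
$$
The matrix $\Lambda$ is independent of $X_{(0)}$, and $\Lambda\preceq I/p$. By interlacing, replacing $X_{(1)}$ by $X$ changes its trace by at most $N/p$. With $\kappa_n=p/(n\lambda)$,
$$
\operatorname{tr}(pI+\lambda X^TX)^{-1}=1-\frac np\Big\{1-\frac{\kappa_n}n\operatorname{tr}(XX^T/n+\kappa_nI)^{-1}\Big\}.
$$
By Fact S6 and (S10), with $\rho_1$ in place of $\rho$, this tends to $1-r_1$, with exponentially small probabilities of fixed deviations. Fact S4 now gives (S7). The rest of Steps 4 and 5 is unchanged.

*Comparison of the thresholds.* Let $\gamma<1$. By (3),
$$
(1-\gamma)(1-\rho^2x)=1-\rho^2\{x+(1-x)/x\}<1-\rho^2 .
$$
Hence
$$
\frac x{1-x}=\frac{\rho^2}{\gamma(1-\rho^2x)}>\frac{(1-\gamma)\rho^2}{\gamma(1-\rho^2)}=\frac{\varphi_\gamma(\rho^2)}{1-\varphi_\gamma(\rho^2)},
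$$
so $\varphi^\circ_\gamma(\rho^2)>\varphi_\gamma(\rho^2)$. ∎
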